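# Truthful Learning with Conflicts of Interest under Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who disagrees with an ML system about which model to deploy has a reason to misreport their data, and the system has a reason to distrust the report. In multiple dimensions, known guarantees on how much information survives rely on symmetry or independence in the prior. We show that suitably designed noise removes the need for such structure. For every prior with a finite fourth moment, in every dimension, there is a noisy channel under which truthful reporting is an exact equilibrium and the learner's squared error is $O(\varepsilon\log 2\chi)$. Here $\varepsilon$ is the size of the conflict, $\chi$ is the kurtosis of the prior, and the constant is absolute. The channel occasionally shows the learner one decoy next to the report. For a finite prior and a fixed bias, one maximum flow computes it. The bound is optimal in the worst case, including the logarithm. It fails without noise: there are planar settings where a channel achieves error $32\varepsilon$ and every noiseless equilibrium has error $\Omega(\varepsilon^{2/3})$.

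## 1 Introduction

The owner of an ML system and the people who supply its data rarely want exactly the same model. A lender wants an accurate scoring rule, while an applicant prefers a slightly lenient one. Both lose if the rule is badly wrong. Since the data cannot be verified, even a small disagreement may keep them from sharing information that would help both.

Aryal, Termehchy, Vakilian and Winslett [1] model this interaction as a multidimensional version of the cheap-talk game of Crawford and Sobel [2]. They construct informative equilibria when the prior is spherically symmetric, or when the direction of conflict is independent of the other directions. They leave open which other priors can be handled. The question matters in practice, since their equilibrium certificate often fails on empirical priors. It is also a basic question about strategic communication: *if two parties nearly agree, can they share nearly everything?*

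In this paper, we answer this question for arbitrary priors when the noise between the two parties can be designed. The framework of [1] lets a report pass through a random *interpretation rule* before it reaches the learner. We choose this rule, so it plays the part of a mediator. It cannot verify the report, charge the user, or bind the learner.

Our main result (Theorem 4.1) is a rule under which the user reports truthfully and the learner's error is $O(\varepsilon\log 2\chi)$. The bound has no further dependence on the dimension or on correlations in the prior. For log-concave priors it is simply $O(\varepsilon)$. We also give a polynomial-time algorithm for finite priors (Theorem 5.1), prove that no rule has a better worst-case guarantee (Theorem 5.3), and prove that noiseless communication can be polynomially worse (Theorem 6.1).

## 2 Related Work

Our question is well understood for *one-dimensional cheap talk*. Under regularity assumptions, the best equilibrium approaches full revelation as the conflict vanishes [3, 4], and Dilmé [5] describes its first-order behavior. These arguments use the order of the real line.

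In *multidimensional cheap talk* with one sender, positive results use symmetry, independence, particular distributions, or state-independent preferences [1, 6, 7, 8]. Levy and Razin [9] show that, under a large conflict, dependence between coordinates can block communication even where the parties agree. Optimizing over equilibria is NP-hard in general finite games [10], and also in the quadratic model with a cap on the number of reports [1]. Our algorithm finds a noisy equilibrium close to full revelation, which is a different task.

The closest work is on *mediated and noisy communication*. For the uniform prior on $[0,1]$ and bias $b\le 1/2$, Goltsman, Hörner, Pavlov and Squintani [11] show that the optimal mediator has loss $b(1-b)/3$. Blume, Board and Kawamura [12] attain this loss with a simple noisy channel. Ivanov [13] gives conditions under which mediation helps for other one-dimensional priors. Corrao and Dai [14] treat senders whose payoff does not depend on the state. Dai and Merotto [15] determine when mediation is informative in linear-quadratic games with scalar types.

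Finally, our proof uses three known ideas. A sender who *burns money* can be made credible [16], and under quadratic loss the variance of the action can act as such a payment [11]. Truthfulness is certified by a *convex potential* [17]. Feasibility of a flow is decided by *cuts* [18]. The difficulty is that our learner cannot commit to random actions. All variance must come from Bayesian updating, which also moves the mean action and creates new reasons to lie.

In summary, our contribution is a way to create adjustable variance, under any prior, while keeping the mean action equal to the gradient of a convex function.

## 3 Model

We use the reduced-form game of [1], with a more general conflict.

**Private hypothesis.** The user's dataset determines the learner-optimal hypothesis $w\in\mathbb R^d$. Its prior $\pi$ has a finite fourth moment and is not a point mass. We translate so that $\mathbb Ew=0$, write $\mathcal W$ for the convex hull of the support, and set
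$$V=\mathbb E\|w\|^2,\qquad \varrho=(\mathbb E\|w\|^4)^{1/4},\qquad \chi=\varrho^4/V^2\ge1 .$$
The *kurtosis* $\chi$ is at most 3 for every Gaussian. It is bounded by an absolute constant for every log-concave prior.

**Utility functions.** If the learner deploys $a$, the utilities of the learner and the user are
$$U^\ell=-\|a-w\|^2,\qquad U^r=-\|a-w\|^2+v(a).$$
The user's *agenda* $v$ is any Borel function. The *conflict is at most* $\varepsilon>0$ if, after subtracting a constant from $v$,
$$|v(a)|\le\varepsilon\,(1+\|a\|/\varrho)\qquad\text{for all }a\in\mathcal W. \tag{1}$$
This holds in particular when $v$ varies by at most $\varepsilon$ on $\mathcal W$.

**Example 3.1.** In [1] the user has a *fixed bias* $b\neq0$ and utility $-\|a-w-b\|^2$. Up to a term that does not involve $a$, this is the agenda $v(a)=2b\cdot a$. Let $[\underline s,\bar s]$ be the range, possibly infinite, of the conflict projection $b\cdot w/\|b\|$. Then (1) holds with $\varepsilon=2\|b\|\min\{\bar s-\underline s,\varrho\}$.

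**Interpretation rule.** The user sends a costless, unverifiable report $M$. The learner sees only a signal $\tilde M$ drawn from $G(\cdot\mid M)$. Reports and signals lie in standard Borel spaces, and $\pi$, $v$ and $G$ are common knowledge. The game is *noiseless* if $\tilde M=M$.

**Equilibria.** The learner's best response to any belief is its mean, so a learner strategy is a map $a(\tilde M)\in\mathcal W$. The user's cost of report $M$ is
$$J(w,M)=\mathbb E\big[\|a(\tilde M)-w\|^2-v(a(\tilde M))\big],\qquad \tilde M\sim G(\cdot\mid M).$$

**Definition 3.1.** A possibly random user strategy and a learner strategy form an *equilibrium* if, almost surely, the report minimizes $J(w,\cdot)$ and $a(\tilde M)=\mathbb E[w\mid\tilde M]$. The *loss* of the equilibrium is $L=\mathbb E\|a-w\|^2$.

Full revelation has loss 0, and a non-influential equilibrium has loss $V$.

## 4 Possibility of Nearly Full Influence

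*Problem 1: Given the setting $(\pi,v)$, determine how small the loss can be in equilibrium.*

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For every dimension, every prior with a finite fourth moment, and every agenda with conflict at most $\varepsilon$, there is an interpretation rule under which truthful reporting is an equilibrium and*
$$L\le C\,\varepsilon\log(2\chi).$$

**Corollary 4.1.1.** *For a fixed bias $b$, one can achieve $L\le 2C\|b\|\min\{\bar s-\underline s,\varrho\}\log(2\chi)$. For any agenda and any prior of diameter $D$, one can achieve $L=O(\varepsilon\log(2+D^2/\varepsilon))$.*

For instance, fix the size of the bias and the range of the conflict projection. A log-concave prior may have variance of order $d$, yet only a constant amount of it is lost. The rest of this section builds the rule. The proofs are in Appendix B.

### 4.1 Decoy Rules

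**Setup.** Throughout, $r=\|x-y\|$. The symbol $\mathbb E_y$ averages over $y\sim\pi$, and expectations over both $x$ and $y$ use independent draws. Fix a scale $R>0$ and an intensity $\theta>0$ with $\theta R^2\le1/4$. Define the following functions of $r$, with $c(0)=0$:
$$k=\min\{r^4,R^3r\},\qquad j=\tfrac32R^2r\,(r-R)_+,\qquad c=\frac{\theta(k+j)}{r^2},\qquad h=\theta\Big(\frac k2+j\Big).$$
A reader interested only in bounded priors may take $R$ to be the diameter, so that $k=r^4$ and $j=0$.

Confusing $x$ with $y$ will create a total error $cr^2$, which we divide between them in one of two ways. Let $\omega(x,y)$ be $1$, $\frac12$ or $0$ according as $\|x\|$ is greater than, equal to, or less than $\|y\|$. For $x\ne y$, put
$$A^+(x,y)=\theta\big(\tfrac34k+\omega(x,y)j\big),\qquad A^-(x,y)=\theta\big(\tfrac14k+\omega(x,y)j\big),$$
$$q^\pm(x,y)=\frac{c^2r^2}{A^\pm(x,y)},\qquad a^\pm(x,y)=x+\frac{A^\pm(x,y)}{cr^2}\,(y-x).$$
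Set $q^\pm(x,x)=0$ and $a^\pm(x,x)=x$. A *tournament* is a Borel function $p(x,y)\in[0,1]$ with $p(x,y)+p(y,x)=1$.

**Definition 4.1.** On a report $x$ in the support of $\pi$, the *decoy rule* $G_p$ outputs

- the ordered pair $(x,y)$ with probability $p(x,y)\,q^+(x,y)\,\pi(dy)$;
- the ordered pair $(y,x)$ with probability $p(y,x)\,q^-(x,y)\,\pi(dy)$;
- the single point $x$ otherwise.

Since $q^+\le q^-$, the rule is well defined whenever
$$\mathbb E_y\,q^-(x,y)\le1\qquad\text{for all $x$ in the support.} \tag{2}$$

Let the learner deploy $x$ after seeing $x$, and $a^+(x,y)$ after seeing $(x,y)$. Write $B_p(x)$ for the expected value of $v(a)$ after report $x$. Define
$$g_p=\big(p-\tfrac12\big)\tfrac k2,\qquad H(x)=\mathbb E_y\,h,\qquad Q(x)=\mathbb E_y[\omega(y,x)\,j],$$
$$F_p=Q+B_p/\theta,\qquad \Gamma_p(x)=\mathbb E_y\,g_p(x,y)-F_p(x).$$

**Lemma 4.2.** *Assume (2). The learner's strategy is the posterior mean under truthful reporting, and*
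$$J(w,x)=\|w-x\|^2+H(x)+\nabla H(x)\cdot(w-x)+\theta\,\Gamma_p(x). \tag{3}$$
*Suppose $\Gamma_p$ is constant on a Borel set of full prior measure, and take this set as the report space. Then truthful reporting is an equilibrium with loss $\frac\theta2\mathbb E[k+j]$.*

Informally, $\theta\Gamma_p(x)$ is the net price of report $x$. Changing the tournament moves error from one report to another and leaves every mean response fixed. We need a tournament that makes all prices equal. For a Borel set $S$ with $0<\pi(S)<1$, let $N(S)=\mathbb E[k\mid x\in S,\ y\notin S]$.

**Lemma 4.3.** *Assume (2). Suppose that for every tournament $p$ and every such $S$,*
$$\mathbb E[F_p\mid S]-\mathbb E[F_p\mid S^c]\le\tfrac14N(S). \tag{4}$$
*Then some tournament makes $\Gamma_p$ almost surely constant.*

The triangle inequality gives $N(S)\ge\mathbb Ek/16$ for every $S$ (Appendix B). Thus no prior has a narrow cut. This is why our guarantees need no structure and do not depend on the dimension.

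### 4.2 Bounded Priors

For a bounded prior and a small conflict, the two lemmas give a small explicit constant.

**Theorem 4.4.** *Suppose the support has diameter $D$, the agenda varies by at most $\varepsilon$ on $\mathcal W$, and $256\,\varepsilon D^2\le\mathbb E\|x-y\|^4$. Then some decoy rule has a truthful equilibrium with loss $32\varepsilon$.*

Under this rule the learner either learns $w$ exactly or is left with two candidates at odds $1:3$.

**Example 4.1.** Let $\pi$ be uniform on the unit circle, which is not a factorized prior, and let $0<\|b\|\le1/8$. Use $k=r^4$, $j=0$ and
$$\theta=\frac{8\|b\|}{5+24\|b\|},\qquad p(x,y)=\frac12+\frac{b\cdot(x-y)}{4\|b\|}.$$
The means of $r^2,r^4,r^6$ are $2,6,20$, so a decoy appears with probability at most $8\theta\le1$. After report $x$,
$$\mathbb Ea=(1-3\theta)x,\qquad \mathbb E\|a-x\|^2=3\theta+\frac{5\theta\,b\cdot x}{4\|b\|}.$$
Hence $J(w,x)=\text{const}-2(1-3\theta)\,w\cdot x$, which is minimized at $x=w$. The loss is $3\theta<4.8\|b\|$.

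### 4.3 Arbitrary Priors

For an unbounded prior, the quartic weight would require probabilities larger than 1. The scale $R$ prevents this. It also introduces the term $Q$, which the next lemma controls. Write $\bar k_R=\mathbb Ek$ at scale $R$, and let $K=2^{98}$ and $\lambda=2^{17}\varepsilon$.

**Lemma 4.5.** *If $R^2\ge KV$, $\bar k_R\ge\lambda R^2$ and $\theta=1/(16R^2)$, then (2) and (4) hold.*

To prove Theorem 4.1 we take essentially the largest such scale. Either its decoy rule meets the bound, or $V$ itself meets the bound and nothing needs to be released.

## 5 The User's Optimal Information Release Problem

Under a fixed bias, the user's expected utility in any equilibrium is $-\mathbb E\|a-w-b\|^2=-\|b\|^2-L$. Both parties therefore want to minimize $L$. Theorem 4.1 brings the user within $C\varepsilon\log(2\chi)$ of the utility they could get by committing in advance to any release policy.

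*Problem 2: Compute the rule efficiently, and decide whether any rule has a better guarantee.*

### 5.1 Efficient Algorithm for Multiple Dimensions

**Theorem 5.1.** *For a prior on $n$ points of $\mathbb R^d$ and a fixed bias, the rule of Theorem 4.1 can be computed with $O(n^2d+n^3+n^2\log(2+\chi V/\varepsilon))$ arithmetic operations and square roots. For a general agenda, the tournament is found by a linear program with $O(n^2)$ variables and constraints.*

**Algorithm.** Choose $R$ and $\theta$ as in the proof of Theorem 4.1, or of Theorem 4.4 when it applies. For a fixed bias, $F=F_p$ does not depend on $p$. Form the complete undirected graph on the support points $x_1,\dots,x_n$. Give edge $\{i,l\}$ capacity $\pi_i\pi_l\,k(\|x_i-x_l\|)/4$, and give node $i$ supply $\pi_i(F(x_i)-\mathbb EF)$. Compute a feasible flow $f$ and return
$$p(x_i,x_l)=\frac12+\frac{2f_{il}}{\pi_i\pi_l\,k(\|x_i-x_l\|)} .$$

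### 5.2 Optimality of the Guarantee

The lower bounds below hold for every rule and every equilibrium, truthful or not. Their proofs are in Appendix C. First, the linear rate is correct for each smooth prior.

**Proposition 5.2.** *Suppose $\pi$ has a positive $C^2$ density on some open ball. Then there is $c_\pi>0$ such that, for every fixed bias with $\|b\|\le1$, every equilibrium has $L\ge c_\pi\|b\|$. Hence the optimal loss is $\Theta(\|b\|)$ as $b\to0$.*

Second, the logarithm is necessary.

**Theorem 5.3.** *For every $Z\ge63$ there are a prior on $\mathbb R^2$ and a fixed bias with conflict at most 1, diameter at most $1+Z$ and $\log(2\chi)\le4\log(1+Z)$, such that every equilibrium has*
$$L\ge\tfrac1{300}\log(1+Z).$$

After rescaling, Corollary 4.1.1 and Theorem 5.3 determine the price of conflict. In every dimension $d\ge2$, over priors of diameter at most 1 and conflicts at most $\varepsilon$, the worst-case optimal loss is $\Theta(\varepsilon\log(1/\varepsilon))$ as $\varepsilon\to0$.

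Third, the theorem does not extend to agendas that depend on the private hypothesis.

**Proposition 5.4.** *Let $\pi$ be uniform on the unit disk and let $U^r=-\|a-Ow\|^2$, where $O$ is a rotation by any acute angle $\vartheta>0$, however small. Then $a=0$ almost surely in every equilibrium of every rule.*

## 6 Learning without Noise

For the uniform prior on an interval, the best noiseless equilibrium and the best mediator both lose $(1+o(1))\,b/3$ as $b\to0$ [2, 11]. One might therefore expect Theorem 4.1 to hold without noise. It does not, even in the plane.

**Theorem 6.1.** *For every sufficiently small $\varepsilon>0$, there are a prior on $\mathbb R^2$ and a fixed bias with the following properties. The diameter is 1, the kurtosis is $O(1)$, and the conflict is at most $\varepsilon$. Some decoy rule has a truthful equilibrium with loss $32\varepsilon$. Every noiseless equilibrium, pure or mixed, has*
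$$L\ge2^{-15}\varepsilon^{2/3}.$$

Informally, the conflict is confined to one end of a long segment, where it forces a small amount of pooling. Without noise, the indifference condition passes the length of each pool on to the next one. A decreasing density amplifies these lengths, so the reports stay coarse far from the conflict. The proof is in Appendix D.

## References

[1] N. Aryal, A. Termehchy, A. Vakilian, M. Winslett. Learning with conflicts of interest. arXiv:2605.15504, 2026.

[2] V. Crawford, J. Sobel. Strategic information transmission. *Econometrica*, 1982.

[3] D. Spector. Pure communication between agents with close preferences. *Economics Letters*, 2000.

[4] M. Agastya, P. K. Bag, I. Chakraborty. Proximate preferences and almost full revelation in the Crawford–Sobel game. *Economic Theory Bulletin*, 2015.

[5] F. Dilmé. Strategic communication with a small conflict of interest. *Games and Economic Behavior*, 2022.

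[6] A. Chakraborty, R. Harbaugh. Persuasion by cheap talk. *American Economic Review*, 2010.

[7] S. Sémirat. Strategic information transmission despite conflict. *International Journal of Game Theory*, 2019.

[8] E. Kazıklı, S. Gezici, S. Yüksel. Signaling games in multiple dimensions: geometric properties of equilibrium solutions. arXiv:2108.05240.

[9] G. Levy, R. Razin. On the limits of communication in multidimensional cheap talk: a comment. *Econometrica*, 2007.

[10] Y. Babichenko, I. Talgam-Cohen, H. Xu, K. Zabarnyi. Algorithmic cheap talk. arXiv:2311.09011.

[11] M. Goltsman, J. Hörner, G. Pavlov, F. Squintani. Mediation, arbitration and negotiation. *Journal of Economic Theory*, 2009.

[12] A. Blume, O. Board, K. Kawamura. Noisy talk. *Theoretical Economics*, 2007.

[13] M. Ivanov. Beneficial mediated communication in cheap talk. *Journal of Mathematical Economics*, 2014.

[14] R. Corrao, Y. Dai. The bounds of mediated communication. arXiv:2303.06244.

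[15] Y. Dai, A. Merotto. When is mediated communication possible? arXiv:2611.10300, 2026.

[16] D. Austen-Smith, J. Banks. Cheap talk and burned money. *Journal of Economic Theory*, 2000.

[17] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 1987.

[18] D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics*, 1957.

## A Limitations, Future Work and Broader Impact

**Limitations and future work.** The rule depends on the prior and the agenda, and both parties must trust that it is applied. We prove no upper bound for noise that is fixed in advance, such as Gaussian noise. Our proof of Theorem 4.1 gives the very large constant $C=2^{118}$, so Theorem 4.4 is the version to use for numerical guarantees. We do not know whether the best noiseless loss under a fixed bias tends to zero with $\varepsilon$, uniformly over priors of diameter 1.

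**Broader impact.** A decoy rule lets two parties with different goals share data without audits or payments. It gives no privacy guarantee, since it usually passes the report on unchanged.

## B Missing Proofs of Section 4

For $r\le R$ we have $c=\theta r^2$ and $h=\theta r^4/2$. For $r\ge R$ we have $c=\theta(\frac32R^2-\frac{R^3}{2r})$ and $h=\theta(\frac32R^2r^2-R^3r)$. Therefore $h$ is $C^1$, and
$$h'=2rc,\qquad c\le\tfrac32\theta\min\{r,R\}^2,\qquad q^\pm\le9\theta r^2. \tag{5}$$
The last bound uses $A^\pm\ge\theta\min\{r,R\}^4/4$. Both $h''$ and $h'/r$ lie in $[0,6\theta R^2]$ for $r\notin\{0,R\}$. So $\nabla H(x)=2\,\mathbb E_y[c\,(x-y)]$ is Lipschitz with constant $6\theta R^2\le3/2$.

**Proof of Lemma 4.2.** We have $A^+(x,y)+A^-(y,x)=cr^2$, and hence $a^+(x,y)=a^-(y,x)$.

Suppose the user is truthful. A single point reveals $w$. With respect to $\pi\otimes\pi$, the signal $(x,y)$ arises from $w=x$ with density $p(x,y)q^+(x,y)$, and from $w=y$ with density $p(x,y)q^-(y,x)$. The posterior odds of $x$ to $y$ are thus $A^-(y,x):A^+(x,y)$. The posterior mean is $a^+(x,y)$, as claimed.

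After report $x$, the learner deploys $a^+(x,y)$ on the signal $(x,y)$ and $a^-(x,y)$ on the signal $(y,x)$. By definition,
$$q^\pm\,(a^\pm-x)=c\,(y-x),\qquad q^\pm\,\|a^\pm-x\|^2=A^\pm .$$
Averaging with weights $p(x,y)$ and $1-p(x,y)$ gives
$$\mathbb E[a-x\mid x]=\mathbb E_y[c\,(y-x)]=-\tfrac12\nabla H(x), \tag{6}$$
$$\mathbb E\big[\|a-x\|^2\mid x\big]=\theta\,\mathbb E_y\big[\tfrac k2+g_p+\omega(x,y)j\big]=H(x)+\theta\big(\mathbb E_yg_p-Q(x)\big). \tag{7}$$
Expanding $\|a-w\|^2$ around $x$ now gives (3). If $\Gamma_p(x)=\Gamma_p(w)$, the Lipschitz bound on $\nabla H$ yields
$$J(w,x)-J(w,w)=\|w-x\|^2-\big[H(w)-H(x)-\nabla H(x)\cdot(w-x)\big]\ge\tfrac14\|w-x\|^2 .$$
So truthful reporting is strictly optimal. Finally, $g_p$ is antisymmetric and $\omega(x,y)+\omega(y,x)=1$. Averaging (7) over $x$ therefore gives the stated loss. ∎

**Proof of Lemma 4.3.** The tournaments form a convex, weak-\* compact subset of $L^\infty(\pi\otimes\pi)$. We have
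$$B_p(x)=v(x)+\mathbb E_y\big[p\,q^+(v(a^+)-v(x))+(1-p)\,q^-(v(a^-)-v(x))\big].$$
So $\Gamma_p(x)=\Gamma^0(x)+\mathbb E_y[p(x,y)\Gamma^1(x,y)]$ for functions $\Gamma^0,\Gamma^1$ that do not depend on $p$. They are integrable by (1), (5) and the moment assumption. Hence $\{\Gamma_p\}$ is a convex, weakly compact subset of $L^1(\pi)$.

Suppose this set contains no constant. Separating it from the subspace of constants gives a bounded $\psi$ with $\mathbb E\psi=0$ and $\mathbb E[\psi\Gamma_p]<0$ for all $p$. Choose $p(x,y)$ to be $1$, $\frac12$ or $0$ according as $\psi(x)$ is greater than, equal to, or less than $\psi(y)$. With $S_t=\{\psi>t\}$,
$$\mathbb E[\psi(x)g_p(x,y)]=\tfrac14\mathbb E\big[k\,(\psi(x)-\psi(y))_+\big]=\tfrac14\int\pi(S_t)\pi(S_t^c)\,N(S_t)\,dt,$$
$$\mathbb E[\psi F_p]=\int\operatorname{Cov}(\mathbf 1_{S_t},F_p)\,dt=\int\pi(S_t)\pi(S_t^c)\big(\mathbb E[F_p\mid S_t]-\mathbb E[F_p\mid S_t^c]\big)\,dt .$$
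By (4), $\mathbb E[\psi\Gamma_p]\ge0$, a contradiction. ∎

**Lemma B.1.** *Let $\kappa(x)=\mathbb E_yk$ and $\bar k=\mathbb Ek$. For all $x\in\mathbb R^d$, all $t>0$ and all $S$ with $0<\pi(S)<1$:*

(a) *$\bar k\le16N(S)$, and $\mathbb E[\kappa\mid S]+\mathbb E[\kappa\mid S^c]\le17N(S)$.*

(b) *$\bar k\le16\kappa(x)$.*

(c) *$\|x\|\le t\,(1+\kappa(x)/k(t))$. In particular, $\kappa(x)\ge k(\|x\|/2)$.*

**Proof.** The function $k^{1/4}$ is increasing, concave and zero at zero, so it is subadditive. Hence
$$k(\|y-y'\|)\le8k(\|x-y\|)+8k(\|x-y'\|).$$
Averaging over $y,y'$ gives (b). Averaging over $y,y'\in S$ and $x\in S^c$ shows that the mean of $k$ on $S\times S$ is at most $16N(S)$. The same holds on $S^c\times S^c$. Therefore $\mathbb E[\kappa\mid S]\le(16\pi(S)+\pi(S^c))N(S)$, and symmetrically for $S^c$. This gives (a).

For (c), $k(r)/r$ is nondecreasing, so $r\le t+t\,k(r)/k(t)$. Average over $y$ and use $\mathbb E_y\|x-y\|\ge\|x\|$. Taking $t=\|x\|/2$ gives the last claim. ∎

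**Proof of Theorem 4.4.** Take $R=D$, so that $k=r^4$ and $j=Q=0$ on the support. Let $\theta=64\varepsilon/\bar k$. Then $\theta R^2\le1/4$ and $q^-=4\theta r^2\le1$, so (2) holds. The function $B_p$ is an average of values of $v$. So $F_p$ varies by at most $\varepsilon/\theta=\bar k/64\le N(S)/4$, and (4) holds. Lemmas 4.3 and 4.2 give a truthful equilibrium with loss $\theta\bar k/2=32\varepsilon$. ∎

**Proof of Lemma 4.5.**

*Probabilities.* If $\|y\|<\|x\|$, then $A^-\ge cr^2/4$, so $q^-\le4c\le3/8$. Otherwise $r\le2\|y\|$, and $q^-\le36\theta\|y\|^2$ by (5). Thus $\mathbb E_yq^-\le3/8+36\theta V\le1$, which is (2).

For (4), by Lemma B.1(a) it suffices to prove $|F_p(x)-Q(0)|\le\kappa(x)/68$. We bound each of $|B_p(x)|/\theta$ and $|Q(x)-Q(0)|$ by $\kappa(x)/136$.

*The agenda.* We have $\mathbb E[\|a-x\|\mid x]=\mathbb E_y[cr]\le\frac3{32}(\|x\|+\varrho)$. So (1) gives $|B_p(x)|\le\frac{35}{32}\varepsilon(1+\|x\|/\varrho)$.

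Let $t=\bar k^{1/4}$. Since $\bar k\le R^3\sqrt{2V}\le R^4$, we have $k(t)=\bar k$. Since $\bar k\le\mathbb Er^4\le16\varrho^4$, we have $t\le2\varrho$. Parts (c) and (b) of Lemma B.1 give
$$1+\|x\|/\varrho\le3+2\kappa(x)/\bar k\le50\,\kappa(x)/\bar k .$$
Therefore
$$|B_p(x)|/\theta\le880\,\varepsilon R^2\kappa(x)/\bar k\le880\cdot2^{-17}\kappa(x)\le\kappa(x)/136 .$$

*The term $Q$ when $\|x\|\ge2^{-21}R$.* For any $x$, only points $y$ with $\|y\|\ge\|x\|$ contribute to $Q(x)$, and they have $j\le6R^2\|y\|^2$. So $0\le Q\le6R^2V\le6\cdot2^{-98}R^4$ everywhere. By Lemma B.1(c), $\kappa(x)\ge2^{-88}R^4$. Hence $|Q(x)-Q(0)|\le6\cdot2^{-10}\kappa(x)\le\kappa(x)/136$.

*The term $Q$ when $\|x\|<2^{-21}R$.* Points with $\|y\|\le R/2$ contribute to neither $Q(x)$ nor $Q(0)$. If $\|y\|>R/2$, then $\omega(y,x)=\omega(y,0)=1$. Since $0\le j'(r)\le3R^2r$,
$$\big|j(\|x-y\|)-j(\|y\|)\big|\le6R^2\|y\|\,\|x\|\le6\cdot2^{-21}R^3\|y\| .$$
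For these $y$, Lemma B.1(c) gives $\kappa(y)\ge R^3\|y\|/128$. Averaging over $y$ and using Lemma B.1(b),
$$|Q(x)-Q(0)|\le6\cdot2^{-14}\,\bar k\le6\cdot2^{-10}\kappa(x)\le\kappa(x)/136 .\qquad∎$$

**Proof of Theorem 4.1.** Consider the scales $R_i=2^i\sqrt{KV}$ for $i\ge0$. Since $\bar k_{R_i}\le16\varrho^4$, only finitely many satisfy $\bar k_{R_i}\ge\lambda R_i^2$. Let $R$ be the largest of them, or $R=R_0$ if there is none. Put $\Lambda=4\lambda$.

For $t\ge R$, choose $R_i\in(t,2t]$. Then $\bar k_t\le\bar k_{R_i}<\lambda R_i^2\le\Lambda t^2$. Markov's inequality gives
$$\Pr(r>t)\le\min\{\Lambda/t^2,\ 16\varrho^4/t^4\}\qquad(t\ge R).$$
Integrating this bound,
$$T:=\mathbb E[r^2;\,r>R]=R^2\Pr(r>R)+\int_R^\infty2t\Pr(r>t)\,dt\le\Lambda\Big(2+\log_+\frac{16\chi V^2}{\Lambda R^2}\Big). \tag{8}$$
By Cauchy–Schwarz on the event $r\le R$,
$$2V=\mathbb Er^2\le\bar k_R^{1/2}+T\le\sqrt\Lambda\,R+T. \tag{9}$$

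Suppose first that $V>K\Lambda$ and $\Lambda R^2\ge V^2$. Then $R>R_0$, so $\bar k_R\ge\lambda R^2$. Lemmas 4.5, 4.3 and 4.2 give a truthful equilibrium. By (8), its loss is
$$\frac{\mathbb E[k+j]}{32R^2}\le\Lambda+T\le\Lambda\,(3+\log16\chi).$$

In the remaining cases, use the rule with a constant output. Truthful reporting is then an equilibrium with loss $V$. If $V\le K\Lambda$, we are done. If $\Lambda R^2<V^2$, then (9) gives $V\le T$. Using (8) and $R^2\ge KV$,
$$V\le\Lambda\Big(2+\log_+\frac{16\chi V}{K\Lambda}\Big)\le\Lambda(2+\log\chi)+\frac{16V}K .$$
So $V\le2\Lambda(2+\log\chi)$. Since $\Lambda=2^{19}\varepsilon$, the theorem follows in all cases. ∎

**Proof of Corollary 4.1.1.** The first claim follows from Example 3.1. For the second, use the constant rule if $V\le\varepsilon$. Otherwise $\chi\le D^2/V\le D^2/\varepsilon$. ∎

## C Missing Proofs of Section 5

**Proof of Theorem 5.1.** All distances take $O(n^2d)$ operations. Only scales with $\lambda R_i^2\le16\varrho^4$ need to be examined. There are $O(\log(2+\chi V/\varepsilon))$ of them, and each takes $O(n^2)$ operations. This determines $R$ and whether the constant rule is used.

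If it is not, we need a tournament with $\Gamma_p$ constant. This is a linear system with box constraints, and it is feasible by Lemmas 4.5 and 4.3. For a fixed bias, (6) gives $B_p(x)=2b\cdot x-b\cdot\nabla H(x)$, which does not depend on $p$. Put $f_{il}=\pi_i\pi_l\,g_p(x_i,x_l)$. The system becomes
$$f_{il}=-f_{li},\qquad|f_{il}|\le\tfrac14\pi_i\pi_l\,k(\|x_i-x_l\|),\qquad\sum_lf_{il}=\pi_i(F(x_i)-\mathbb EF).$$
One maximum flow on $n+2$ nodes solves it in $O(n^3)$ operations. ∎

**Two equilibrium identities.** Fix a bias, a rule and an equilibrium, and let $J^*(w)=\inf_MJ(w,M)$ for $w\in\mathbb R^d$. The function $J^*(w)-\|w\|^2$ is a finite infimum of affine functions, so it is concave and locally Lipschitz. For an optimal report $M$, the function $J(\cdot,M)$ touches $J^*$ from above at $w$. Hence, almost surely,
$$J^*(w)=\mathbb E\big[\|a-w\|^2-2b\cdot a\mid w\big],\qquad\nabla J^*(w)=2\,\mathbb E[w-a\mid w], \tag{10}$$
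where the second identity holds for each partial derivative that exists at $w$. Since $a$ is a posterior mean, every Lipschitz function $\phi$ satisfies
$$\mathbb E[\phi(w)(w-a)]=\mathbb E[(\phi(w)-\phi(a))(w-a)]. \tag{11}$$

**Proof of Proposition 5.2.** Let $f$ be the density. Fix a smooth nonzero $\psi\ge0$ with compact support in the ball. Put $\varphi=\psi\,b/\|b\|$ and $\zeta=-\operatorname{div}(f\varphi)/f$, extended by zero. Integration by parts gives $\mathbb E[\zeta\Psi]=\mathbb E[\varphi\cdot\nabla\Psi]$ for every locally Lipschitz $\Psi$. Apply this to $\Psi=J^*+2b\cdot w$ and use (10):
$$\mathbb E\big[\zeta(w)\|a-w\|^2\big]+2\,\mathbb E[\zeta(w)\,b\cdot(w-a)]=2\,\mathbb E[\varphi(w)\cdot(w-a)]+2\|b\|\,\mathbb E\psi .$$
By (11),
$$2\|b\|\,\mathbb E\psi\le\big(\|\zeta\|_\infty+2\|b\|\operatorname{Lip}\zeta+2\operatorname{Lip}\varphi\big)L .$$
The factor in parentheses is bounded uniformly over $0<\|b\|\le1$. The matching upper bound is Corollary 4.1.1. ∎

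**A planar family.** Theorems 5.3 and 6.1 share one geometry. Let $\delta=1/16$ and $b=(0,8)$. The prior is supported on the point $o=(0,-\delta)$ and on a segment of points $(z,0)$ with $z\ge0$. For convenience we do not center it.

Every hypothesis in $\mathcal W$ has the form $a=(a_1,-\delta P)$ with $a_1\ge0$ and $P\in[0,1]$. In equilibrium, $P$ is the posterior probability of $o$. The agenda is $v(a)=-P$, so the conflict is at most 1. The cost of $a$ to the user is
$$(a_1-z)^2+\delta^2P^2+P\ \text{ at }(z,0),\qquad a_1^2+\delta^2(1-P)^2+P\ \text{ at }o. \tag{12}$$
Write $u(z)=J^*((z,0))$, $u_o=J^*(o)$, $m(z)=\mathbb E[a_1\mid w=(z,0)]$ and $m_o=\mathbb E[a_1\mid w=o]$. By (10) and (12),
$$u'(z)=2(z-m(z))\ \text{ a.e.},\qquad u(0)\ge u_o-\delta^2,\qquad u_o\ge\mathbb E[P\mid w=o]. \tag{13}$$
Conditioning on the signal also gives
$$\mathbb E[P\,\mathbf 1_{w=o}]=\mathbb EP^2,\qquad\mathbb E[a_1\mathbf 1_{w=o}]=\mathbb E[a_1P]=\mathbb E[w_1P]. \tag{14}$$

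**Proof of Theorem 5.3.** Let $\alpha=2+\log64/\log(1+Z)\in(2,3]$. With probability $1/2$, let $w=o$. Otherwise let $w=(z,0)$, where $z\in[0,Z]$ and $\Pr(z>t)=(1+t)^{-\alpha}$ for $0\le t<Z$. The diameter is at most $1+Z$ and $V\ge\delta^2/4$. Hence $2\chi\le2^{11}(1+Z)^2\le(1+Z)^4$.

Since $\mathbb EP=1/2$, averaging the first identity in (10) gives
$$u_o+\mathbb Eu(z)=2L+1 .$$
By (11), $\mathbb E[(1+w_1)(w_1-a_1)]=\mathbb E(w_1-a_1)^2\ge L-\delta^2$. Split the left side into the point $o$, the continuous part, and the atom at $z=Z$. Using (13),
$$2L-2\delta^2\le-m_o+\frac\alpha2\int_0^Zu'(t)(1+t)^{-\alpha}\,dt+(1+Z)^{2-\alpha}.$$
The integral equals $\mathbb Eu(z)-u(0)$, and the last term equals $1/64$. Therefore
$$(\alpha-2)L\ge m_o+\tfrac\alpha2\big(u_o+u(0)-1\big)-\tfrac1{64}-2\delta^2 .$$

Let $\nu=\operatorname{Var}P$. By (13) and (14), $u_o\ge\frac12+2\nu$, so $u_o+u(0)-1\ge4\nu-\delta^2$. This gives
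$$(\alpha-2)L\ge m_o+4\nu-\tfrac1{32}.$$
Let $p_0=\Pr(w_1\ge1)\ge1/16$. By (14) and Cauchy–Schwarz,
$$m_o\ge2\,\mathbb E[P;\,w_1\ge1]\ge p_0-2\sqrt{p_0\nu}\ge\tfrac34p_0-4\nu .$$
Hence $(\alpha-2)L\ge1/64$. The claim follows because $64\log64<300$. ∎

**Proof of Proposition 5.4.** The function $\Phi(\xi)=\sup_M\mathbb E[2a\cdot\xi-\|a\|^2\mid M]$ is convex and Lipschitz. As in (10), $\nabla\Phi(Ow)=2\,\mathbb E[a\mid w]$ almost surely. Let $O_\perp$ be the counterclockwise rotation by a right angle, and orient $\vartheta$ the same way. The point $Ow$ is uniform on the disk, and the angular derivative of $\Phi$ integrates to zero there. So
$$0=\mathbb E[a\cdot O_\perp Ow]=\mathbb E[a\cdot O_\perp Oa]=-\sin\vartheta\ \mathbb E\|a\|^2 .\qquad∎$$

## D Missing Proofs of Section 6

**Proof of Theorem 6.1.**

**Construction.** We use the planar family of Appendix C. For $Y\ge8$, let $\mu$ put mass 1 on $o$ and density
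$$f(z)=2\min\{1+z,\,Y\}^{-3}$$
on the segment $0\le z\le Y^3$. Its total mass is at most 4. Let $\pi$ be $\mu$ normalized.

The diameter $D$ lies in $[Y^3,2Y^3]$. With probability at least $1/4$, the point $w$ lies in the uniform part $[Y,Y^3]$. So $V=\Theta(D^2)$ and $\chi=O(1)$. For large $Y$, Theorem 4.4 gives a decoy rule with loss 32.

We show that every noiseless equilibrium has $L\ge2^{-14}Y^2$. This suffices. Dividing all hypotheses and the bias by $D$ divides the losses and the agenda by $D^2$, and the theorem follows with $\varepsilon=D^{-2}$.

**Cuts.** Without noise, the report determines $a$. For almost every $z$, the argument for (10) shows that every optimal report has $a_1=m(z)=z-u'(z)/2$. This function is nondecreasing, because $u(z)-z^2$ is concave.

Let $\gamma_0$ be the essential supremum of $a_1$ given $w=o$. The reports used by $o$ have equal cost, so by (12) they satisfy $a_1^2\ge\gamma_0^2-2$. If $\gamma_0>Y/4$, then $L\ge Y^2/128$ and we are done. Assume $\gamma_0\le Y/4$.

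For each $\gamma\ge\gamma_0$, the event $\{a_1\le\gamma\}$ equals $E_t=\{o\}\cup[0,t]$ up to a null set, for some $t$. We call such a $t$ a *cut*, and write $t_0$ for the cut of $\gamma_0$.

**The cost at a cut.** We claim that every cut $t\le Y-1$ satisfies
$$u(t)\ge(1+t)^2/25. \tag{15}$$
The event $E_t$ is determined by the report, so the equilibrium identities hold on it. Let $I=\int_{E_t}(w_1-a_1)^2\,d\mu$, where integrals also average over the user's randomization. We have $\int_{E_t}P\,d\mu=1$ and $\mu(E_t)=2-(1+t)^{-2}$. By (10),
$$u_o+\int_0^tuf\le I+2\delta^2+1 .$$
By (11), (13) and integration by parts,
$$I=-m_o+\int_0^t\frac{u'(z)}{(1+z)^2}\,dz=-m_o+\frac{u(t)}{(1+t)^2}-u(0)+\int_0^tuf .$$
Combining these with $u(0)\ge u_o-\delta^2$,
$$\frac{u(t)}{(1+t)^2}\ge m_o+2u_o-1-3\delta^2 .$$

Let $\nu=\int_{E_t}(P-\frac12)^2\,d\mu$. By (13) and (14), $u_o\ge\int_{E_t}P^2\,d\mu$. Hence $2u_o-1\ge2\nu+\frac12(1+t)^{-2}$. If $t\le2$, this is at least $1/18$. If $t>2$, let $p_0=\mu([1,2])=5/36$. Then (14) gives
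$$m_o\ge\tfrac12p_0-\sqrt{p_0\nu}\ge\tfrac38p_0-2\nu .$$
In both cases $m_o+2u_o-1\ge5/96$. Since $5/96-3/256>1/25$, (15) follows.

**Pools grow to the right.** We have $\mathbb E[w_1\mid a_1]=a_1$, and $m$ is monotone. So almost every $z>t_0$ either has $m(z)=z$, or lies in a nondegenerate level interval of $m$ whose centroid is $m(z)$. Almost every $z>t_0$ also has $P=0$, and thus $u(z)=(m(z)-z)^2$.

Let $t<Y^3$ be a cut with $\ell=\sqrt{u(t)}>0$. Reports sent from the right of $t$ reveal that $w_1>t$, so $m\ge t$ there. By continuity of $u$, $m(t+)=t+\ell$. Almost every $z\in(t,t+\ell)$ then has $m(z)\ge t+\ell>z$. It therefore lies in a level interval that contains $t+\ell$. So these points form part of a single pool, with endpoints $t$ and some $t'$, and with centroid $t+\ell$. The point $t'$ is again a cut. Since $f$ is nonincreasing, the centroid is at most the midpoint, and so
$$\sqrt{u(t')}=t'-t-\ell\ \ge\ \tfrac12(t'-t)\ \ge\ \ell. \tag{16}$$

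If $t_0<Y/2$, then $u(t_0)>0$ by (15). If $t_0\ge Y/2$, then $\sqrt{u(t_0)}\ge t_0-\gamma_0\ge Y/4$, by taking the limit from the left. In either case (16) produces finitely many cuts $t_0<\dots<t_n=Y^3$, with $\ell_i=\sqrt{u(t_i)}$ nondecreasing.

Let $i$ be the first index with $t_i\ge Y/2$. If $i>0$, then (15) and (16) give $5\ell_i\ge t_{i-1}$ and $2\ell_i\ge t_i-t_{i-1}$. Thus $\ell_i\ge Y/14$, and this also holds if $i=0$. By (16), every pool to the right of $t_i$ has length at least $Y/7$.

**The loss.** At most $7Y^2+1\le8Y^2$ of the pools to the right of $t_0$ meet $[Y,Y^3]$. Almost every $z\in[Y,t_0]$ has $z-m(z)\ge3Y/4$. So the set of $z\in[Y,Y^3]$ with $|z-m(z)|<Y/64$ has length at most $8Y^2\cdot Y/32=Y^3/4$. The rest of $[Y,Y^3]$ has length at least $Y^3/2$, and hence probability at least $1/4$. Therefore $L\ge\frac14(Y/64)^2=2^{-14}Y^2$. ∎
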